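\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathscr P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}
\title{Counting and Locating Change Points of Unknown Distributions\\ from the Fewest Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most of the effort of segmenting a long series is spent on stretches where nothing changes. James and Matteson (2015) proposed to discard candidate change points by a rule that errs with small probability, and gave a consistency theorem for a growing number of changes. We discard observations before they are read, and determine how far this can be taken. For $T$ independent multivariate observations with $k$ changes in distribution, at least $\lambda\gg\log T$ apart, our search recovers $k$ and locates all changes with error $O_P(\log(k+1))$. It reads a vanishing fraction of the series and needs neither moments nor densities.

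We also find the least possible number of observations read, including its constant. When $k\to\infty$ and $k=o(T/\lambda)$, among other regimes, this number is asymptotic to
$(T/\lambda)(\log k)/I+k(\log\lambda)/C$.
Here $I$ is the smallest Kullback--Leibler divergence and $C$ the smallest Shannon capacity in a compact class of pairs of adjacent distributions. Our search attains this value without knowing the class. Below it, the worst-case success probability of every procedure tends to zero, even if the class is known.
\end{abstract}

\section{Introduction}\label{intro}
Change point analysis divides an ordered sample into pieces on which the distribution is constant. For very long records even one pass through the data can be costly. It is then natural to ask how much of a series must be read in order to segment it correctly.

We study this question in the offline nonparametric model. The observations $Z_1,\dots,Z_T\in\mathbb R^d$ are independent and $d$ is fixed. There are $k\ge1$ change points $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=T$, and $Z_t$ has law $F_j$ on segment $j$, that is, for $\tau_j<t\le\tau_{j+1}$. The number $k$, the locations and the laws are unknown and may depend on $T$. An integer lower bound $\lambda$ on the segment lengths is given, and we write $N=T/\lambda$. A \emph{procedure} reads observations one at a time, and may choose each index using earlier readings and independent randomization. It returns estimates $\hat k$ and $\hat\tau_1<\dots<\hat\tau_{\hat k}$. We denote by $Q$ the number of observations it reads.

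The cp3o procedure of \citet{jm15} maximizes a sum of divergences between neighboring segments by dynamic programming, and prunes candidates that are unlikely to be optimal. Their Theorem~4 states that, under conditions on the divergence and on the growth of $k$,
\begin{equation}\label{old}
\PP\Big(\hat k=k,\ \max_j|\hat\tau_j-\tau_j|\le\epsilon T\Big)\to1\qquad\text{for every }\epsilon>0.
\end{equation}
With energy statistics and at most $K$ changes, their operation count is $O(KT^2)$. The method was developed further by \citet{zjm17}. Much smaller location errors have since been proved for kernel and density based methods \citep{ga18,mp19}. For Gaussian mean shifts of fixed size, the optimal order of the largest error is $\log(k+1)$ \citep{v23}. Linear or nearly linear running times are also available \citep{kfe12,k23}. All of these methods read the whole series.

The closest work on reading less is the intelligent sampling of \citet{lbm17}, whose main results concern Gaussian mean shifts with spacing at least a power of $T$. For widely spaced changes it reads about $\sqrt T$ observations in two stages, and a smaller power of $T$ in more stages. Optimistic search \citep{k20} evaluates few split points, but is sublinear in time only when cumulative sums have been stored beforehand. In the bandit formulation a mean function can be sampled repeatedly at chosen points \citep{lp25}. There \citet{gt26} determine, up to logarithmic factors, the cost of locating a prescribed number of jumps under sub-Gaussian noise. Since that number is an input, they do not have to rule out further changes. In our problem this is often the dominant cost.

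Exact constants are known for two related problems with binary answers and known noise. The first is counting the ones in a string from noisy readings of its bits. It was settled by \citet{glx25}, following work on threshold functions that goes back to \citet{f94}. The second is noisy binary search, whose cost is governed by channel capacity \citep{h63,bz74,bh08,gp23}. These problems are the prototypes of the two terms in our result.

To state it, let $D$ be the Kullback--Leibler divergence, let $M_\theta=(1-\theta)F+\theta G$, and let
\[
\Capa(F,G)=\max_{0\le\theta\le1}\big\{(1-\theta)D(F\|M_\theta)+\theta D(G\|M_\theta)\big\}
\]
be the capacity of the channel with output laws $F$ and $G$. Suppose that all pairs $(F_{j-1},F_j)$ lie in a weakly compact set $\cP$ of pairs of distinct laws, and put
\[
I=\min_{(F,G)\in\cP}D(F\|G),\qquad C=\min_{(F,G)\in\cP}\Capa(F,G).
\]
We construct a search that uses neither $k$ nor $\cP$. Whenever $\lambda/\log T\to\infty$ it satisfies \eqref{old} with $\epsilon T$ replaced by $O_P(\log(k+1))$, with no further limit on the growth of $k$. Up to an explicit remainder, it reads at most
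\[
(1+o(1))\Big(\frac{N\log k}{I}+\frac{k\log\lambda}{C}\Big)
\]
observations (Theorem~\ref{upper}). Both constants are best possible (Theorem~\ref{sharp}). For a fixed number of changes with proportional spacing, the cost is $(1+o(1))\sum_j\log T/\Capa(F_{j-1},F_j)$. To our knowledge, no earlier work gives a sublinear guarantee for general distributional changes, or the exact cost of determining their number.

Section~\ref{Sec:prune} describes the search and proves its consistency. Section~\ref{Sec:lower} proves the matching lower bounds. Section~\ref{Sec:energy} relates our assumptions to energy statistics, and Section~\ref{Sec:end} concludes.

\section{Probabilistic Pruning of Observations}\label{Sec:prune}
Each observation is reduced to a finite alphabet when it is read. For an integer $r=r(T)$, let $\cA$ be the set of points of $[-r,r]^d$ whose coordinates are multiples of $1/r$, and let $b=r\,\#\cA$. The resolution $r$ may grow as slowly as we wish. We require only that $b\to\infty$ and that, for large $T$,
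\begin{equation}\label{tune}
b\le\log\log T,\qquad b^9\log T\le\lambda .
\end{equation}
Independently for each $t$, let $X_t$ be the point of $\cA$ nearest to $Z_t$ with probability $1-1/r$, and a uniform point of $\cA$ otherwise. Let $p_j$ be the law of $X_t$ on segment $j$. All its masses are at least $1/b$.

Write $\|\cdot\|$ for the maximum norm on $\mathbb R^{\cA}$, and set
\[
\eta=b^{-3},\qquad e_b=b^{-2}\log b,\qquad w=\lceil b^7(1+\log N)\rceil,\qquad v=w+\lceil\sqrt{\log T}\,\rceil .
\]
By \eqref{tune}, $w\le v=o(\lambda)$. If $\hat p_m$ is the empirical law of $m$ independent draws from $p$, Hoeffding's inequality gives $\PP(\|\hat p_m-p\|>\eta)\le\beta(m):=2be^{-2m\eta^2}$. We will use the bounds
\begin{equation}\label{beta}
\beta(w)=o(1/N),\qquad \sum_{m\ge1}\beta(m)\le b^7,\qquad \sum_{m\ge b^7}\beta(m)=o(1).
\end{equation}

The pruning rule has a reference law $q$ and a minimum sample size $1\le n\le w$. It reads a sample of $w$ observations in order, and \emph{prunes} the sample at the first $m\ge n$ for which $\|\hat p_m-q\|\le2\eta$. The rest of the sample is then left unread. This is a sequential form of the typical-set test in the Chernoff--Stein lemma. It attains the Kullback--Leibler exponent without reference to the alternative.

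\begin{lem}\label{prune}
Let $p,p'$ be laws on $\cA$ with all masses at least $1/b$, and let $\|q-p\|\le\eta$.
\begin{enumerate}
\item[(i)] An iid sample from $p$ is pruned with probability at least $1-\beta(w)$, and the expected number of its observations read is at most $n+b^7$.
\item[(ii)] An iid sample from $p'$ is pruned with probability at most $\exp\{-n(D(p\|p')-3e_b)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
If the sample is not pruned by time $m\ge n$, then $\|\hat p_m-p\|>\eta$. With \eqref{beta} this gives (i).

For (ii) we may assume $D(p\|p')>3e_b$. Pruning at time $m$ puts $\hat p_m$ within $3b\eta$ of $p$ in $\ell_1$. Since $|\log(p/p')|\le\log b$, the log likelihood ratio of $p$ to $p'$ at that time is at least $m(D(p\|p')-3e_b)\ge n(D(p\|p')-3e_b)$. Under $p'$ the likelihood ratio is a nonnegative martingale of mean one, and its maximal inequality gives the bound.
\end{proof}

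\subsection{The Search Procedure}
To keep the stages independent, we divide the indices into four \emph{tracks} by their residues modulo 4. The \emph{sample at $x$} on a track consists of the $w$ observations of that track in $(x,x+4w]$.

Let $\ell=\lfloor\lambda/10\rfloor$ and $x_u=u\ell$. For $u\ge0$ with $x_{u+1}\le T$, let $q_u$ be the empirical law of the sample at $x_u$ on track 0. Call $u$ \emph{active} if $\|q_u-q_{u+2}\|>2\eta$. The active indices reveal the change points, but computing every $q_u$ would take at least order $N\log N$ readings. We compute $q_u$ only when a step asks for it. If a step cannot be carried out, the search stops and reports no change.

\paragraph{Step 1: pilot.}
For each $u$ with $x_{u+3}\le T$, read the samples at $x_u$ and $x_{u+2}$ on track 0 in parallel. Discard $u$ at the first $m\ge b^7$ for which the empirical laws of their first $m$ terms are within $2\eta$. The survivors are active. Group together survivors that differ by at most 2, and let $\tilde k$ be the number of groups. Put
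\[
\tilde I=\min_{u\text{ survives}}D(q_{u-1}\|q_{u+3}),\qquad
n=\big\lceil(1+1/b)(b+\log\tilde k)/\tilde I\,\big\rceil .
\]

\paragraph{Step 2: scan.}
Let $s=\lambda-4w$ and $a_0=-3$. Given $a_j$, visit the multiples $y$ of $s$ in $[x_{a_j+3},T-4w]$ in increasing order. Apply the pruning rule, with reference $q_{a_j+3}$ and minimum size $n$, to the sample at $y$ on track 1. At the first $y$ that is not pruned, let $a_{j+1}$ be the smallest active $u\ge a_j+3$ with $x_u\ge y-2\lambda$, and repeat with $a_{j+1}$. If every $y$ is pruned, set $\hat k=j$.

\medskip
The last two steps are run separately for each $a=a_j$, $1\le j\le\hat k$, with $q=q_{a-1}$ and $q'=q_{a+3}$.

\paragraph{Step 3: bisection.}
Let $\theta$ attain $\hat C=\Capa(q,q')$, and put
\[
\bar q=(1-\theta)q+\theta q',\qquad \nu=\big\lceil(1+1/b)(\log\lambda)/\hat C\,\big\rceil+v .
\]
Let $f_0$ be the uniform density on the real interval $(x_{a-1},x_{a+4})$. For $i=1,\dots,\nu$, let $\xi_i$ be the $\theta$-quantile of $f_{i-1}$. Read the observation $X$ on track 2 that is nearest to $\xi_i$ among those not yet used in this run, and set
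\[
f_i(x)=f_{i-1}(x)\,\frac{q'(X)\mathbf 1\{x<\xi_i\}+q(X)\mathbf 1\{x\ge\xi_i\}}{\bar q(X)} .
\]
Each $f_i$ is again a probability density.

\paragraph{Step 4: refinement.}
Let $S=\{z\in\cA:q'(z)>q(z)\}$ and $\psi=\mathbf 1_S-\{q(S)+q'(S)\}/2$. Cell $\kappa$ is the set of indices in $(4v(\kappa-1),4v\kappa]$. Its \emph{fine label} is $+$ if the sum of $\psi(X_t)$ over its $v$ observations on track 3 is positive, and $-$ otherwise. Its \emph{rough label} is defined in the same way from the first $m_0=\lceil(\log T)^{1/4}\rceil$ of them.

Let $\cL$ be the ordered list of cells that meet one of the intervals $[\xi_i-8\nu,\xi_i+8\nu]$. Treat its first entry as $-$ and its last as $+$. Use binary search with rough labels to find two consecutive entries labeled $-,+$, and let $\kappa$ be the left one. Unless cells $\kappa-1$ and $\kappa+2$ have fine labels $-$ and $+$, recompute $\kappa$ by binary search with fine labels. Finally, let $\hat\tau_j$ be an index in the cells $\kappa-1,\dots,\kappa+2$ at which the running sum of $\psi(X_t)$ over track 3 is smallest.

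\medskip
Step 3 is the probabilistic bisection of \citet{h63}, run with estimated laws. Using its query points as a short list for a second search is an idea from noisy binary search \citep{bh08,gp23}. The densities $f_i$ have at most $\nu+1$ pieces. On the events considered below, the search takes $O(\log^2T)$ arithmetic operations per observation read, and one scalar concave maximization per change point.

\subsection{Consistency}
We make two assumptions.

\begin{asm}\label{space}
Every segment has length at least $\lambda=\lambda(T)$, and $\lambda/\log T\to\infty$.
\end{asm}
This allows $r$ to be chosen as in \eqref{tune}. \citet{jm15} ask only that the spacing diverge, and add conditions on their objective. For consistency over all fixed pairs of laws, however, Assumption~\ref{space} cannot be weakened. If $\lambda=O(\log T)$, a sufficiently small fixed Gaussian mean shift on an unknown interval of length $\lambda$ is undetectable \citep{adh05}.

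\begin{asm}\label{compact}
All pairs $(F_{j-1},F_j)$ belong to a fixed set $\cP$ of pairs of distinct probability laws on $\mathbb R^d$, and $\cP$ is compact for weak convergence.
\end{asm}
Any finite collection of laws qualifies, whether discrete, continuous or heavy tailed. Section~\ref{Sec:energy} gives infinite classes defined by energy distances.

The divergence $D$ is jointly lower semicontinuous under weak convergence \citep{p75}. Hence so is $\Capa$, and the minima $I$ and $C$ are attained and positive. We allow $I=\infty$, with $1/I=0$. For $F\ne G$ the maximum defining $\Capa$ is attained in $(0,1)$. The derivative in $\theta$ of the expression being maximized is $D(G\|M_\theta)-D(F\|M_\theta)$, so at the maximizer
\begin{equation}\label{equal}
D(F\|M_\theta)=D(G\|M_\theta)=\Capa(F,G).
\end{equation}

In the rest of this section both assumptions and \eqref{tune} hold, and $T$ is large. All $O$ and $o$ terms are uniform over the models that satisfy the assumptions. The letter $c$ denotes positive constants that depend only on $\cP$.

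\begin{lem}\label{round}
Uniformly in $j$,
\[
1/D(p_{j-1}\|p_j)\le1/I+o(1),\qquad \Capa(p_{j-1},p_j)\ge C-o(1),\qquad \|p_{j-1}-p_j\|_1\ge c .
\]
If $q,q'$ are laws within $\eta$ of $p_{j-1},p_j$, then their masses are at least $1/(2b)$, and $D(q\|q')$ and $\Capa(q,q')$ differ from their values at $(p_{j-1},p_j)$ by $O(e_b)$.
\end{lem}
\begin{proof}
Any sequence of pairs in $\cP$, indexed by $T\to\infty$, has a subsequence that converges to some $(F,G)\in\cP$. The rounded pairs have the same limit. Indeed, the laws are tight, rounding moves points of $[-r,r]^d$ by at most $\sqrt d/r$, and randomization has probability $1/r$. The three inequalities now follow from the lower semicontinuity of $D$, $\Capa$ and total variation distance.

Passing from $(p_{j-1},p_j)$ to $(q,q')$ multiplies every mass, and every mass of a mixture, by $1+O(b^{-2})$. All the log ratios involved are $O(\log b)$, which gives the last assertion.
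\end{proof}

Let $\Omega$ be the event that $\|q_u-p_j\|\le\eta$ whenever $(x_u,x_{u+1}]$ lies in segment $j$. It depends only on track 0. There are $O(N)$ grid points, so $\PP(\Omega)\to1$ by \eqref{beta}.

Say that $u$ \emph{belongs to} $\tau_j$ if $x_u<\tau_j\le x_{u+3}$. Three consecutive indices belong to each change point, and indices that belong to different change points differ by at least 7. On $\Omega$ the following facts hold.
\begin{itemize}
\item Every active index belongs to a change point, since otherwise its two samples lie in one segment.
\item The middle index belonging to $\tau_j$ is active. Its two samples lie on opposite sides of $\tau_j$, and $\|p_{j-1}-p_j\|\ge c/b>4\eta$.
\item If $u$ belongs to $\tau_j$, then $q_{u-1}$ and $q_{u+3}$ are within $\eta$ of $p_{j-1}$ and $p_j$.
\end{itemize}
On $\Omega$, let $a_j^*$ be the smallest active index that belongs to $\tau_j$, and let $a_0^*=-3$.

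\subsubsection*{Change Point Locations}
We first analyze Steps 3 and 4 when they start from the correct index.

\begin{lem}\label{loc}
Condition on an outcome of track 0 in $\Omega$, and run Steps 3 and 4 with $a=a_j^*$. Step 3 reads
\[
\nu=(1+o(1))\frac{\log\lambda}{\Capa(p_{j-1},p_j)}+O(v)
\]
observations. Let $Q_j$ be the number read in Step 4. There is an event $\Omega_j$ of probability $1-o(1/N)$ such that
\[
\EE[Q_j\mathbf 1_{\Omega_j}]=O(v),\qquad \PP(\Omega_j,\ |\hat\tau_j-\tau_j|>x)=O(e^{-cx})\quad\text{for }x\ge0 .
\]
\end{lem}
\begin{proof}
Write $\tau=\tau_j$. The formula for $\nu$ follows from Lemma~\ref{round}. It shows that $\nu\le\log^2T$ and $\nu=o(\lambda)$. The observation read at the $i$th bisection step is within $4\nu$ of $\xi_i$. Thus all observations used in the two steps lie in segments $j-1$ and $j$.

We claim that, with probability $1-o(1/N)$, some $\xi_i$ is within $4\nu$ of $\tau$. Define
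\[
Y_i=\log\{f_i(\tau)/f_{i-1}(\tau)\}\ \text{ if }|\xi_i-\tau|>4\nu,\qquad Y_i=\hat C\ \text{ otherwise}.
\]
If $\xi_i>\tau+4\nu$, the new observation has law $p_j$ and $Y_i=\log(q'/\bar q)(X)$. If $\xi_i<\tau-4\nu$, it has law $p_{j-1}$ and $Y_i=\log(q/\bar q)(X)$. In all cases $|Y_i|\le\log(2b)$. By \eqref{equal} for the pair $(q,q')$, the conditional mean of $Y_i$ given the past is at least $\hat C-O(e_b)$.

Suppose that no $\xi_i$ is within $4\nu$ of $\tau$. Then $f_\nu$ is constant on $(\tau-1,\tau+1)$, so $f_\nu(\tau)\le1$. Since $f_0(\tau)\ge1/\lambda$,
\[
\sum_{i\le\nu}Y_i\le\log\lambda\le\frac{b}{b+1}\,\nu\hat C .
\]
As $\hat C\ge c$ and $e_b=o(1/b)$, the sum falls short of the sum of its conditional means by at least $c\nu/b$. By Azuma's inequality this has probability at most $\exp\{-c\nu/(b\log b)^2\}\le e^{-cw/b^3}=o(1/N)$. The claim follows.

Now condition also on an outcome of track 2 for which the claim holds. The list $\cL$ has $O(\nu^2)$ entries. Since $v\le\nu$, it includes the cell $\kappa^*$ that contains $\tau$ and both of its neighbors. By Lemma~\ref{round} there is $\gamma>0$, depending only on $\cP$, such that $\psi(X_t)$ has mean at most $-\gamma$ before the change and at least $\gamma$ after it. The range of $\psi$ has length one.

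Call the label $-$ correct for cells before $\kappa^*$, and $+$ correct for cells after it. No requirement is made of $\kappa^*$. Let $\Omega_j$ be the event that the claim holds and that all cells within two places of a listed cell have correct fine labels. By Hoeffding's inequality the second condition fails with probability $O(\nu^2e^{-2\gamma^2v})=o(1/N)$.

A binary search with correct labels returns $\kappa^*-1$ or $\kappa^*$. On $\Omega_j$, a value $\kappa$ that passes the check satisfies $\kappa-1\le\kappa^*\le\kappa+2$. Hence on $\Omega_j$ the final four cells contain $\tau$, whether or not the search is repeated. Moreover, on $\Omega_j$ it is repeated only if some rough label is incorrect. Therefore
\[
\EE[Q_j\mathbf 1_{\Omega_j}]=O(m_0\log\nu+v)+O\big(\nu^2e^{-2\gamma^2m_0}\,v\log\nu\big)=O(v).
\]

Finally, suppose that $\Omega_j$ holds and $\hat\tau_j>\tau+x$. Then for some $m\ge\lfloor x/4\rfloor$ the first $m$ values of $\psi(X_t)$ on track 3 in segment $j$ have a nonpositive sum. This event does not depend on which cells were selected, and its probability is at most $\sum_{m\ge\lfloor x/4\rfloor}e^{-2\gamma^2m}$. The case $\hat\tau_j<\tau-x$ is symmetric.
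\end{proof}

\subsubsection*{Number of Change Points}
The pilot may overlook many change points. It needs only to find at least half of them, including one of smallest divergence. This calibrates the scan, which then finds them all.

\begin{lem}\label{num}
With probability $1-o(1)$, the event $\Omega$ holds, $\hat k=k$, $a_j=a_j^*$ for all $j$, and Steps 1 and 2 read at most
\[
(1/I+o(1))N\log k+O(b^8N+kw)
\]
observations.
\end{lem}
\begin{proof}
\emph{The pilot.} The middle index belonging to $\tau_j$ is discarded only if one of its two empirical laws is more than $\eta$ from its mean at some $m\ge b^7$. By \eqref{beta} this has probability $o(1)$. Let $I_T=\min_jD(p_{j-1}\|p_j)$. With probability $1-o(1)$, the middle index survives for one fixed $j$ attaining this minimum. By Markov's inequality it also survives for at least half of all $j$. On $\Omega$, Lemma~\ref{round} then gives
\[
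k/2\le\tilde k\le k,\qquad \tilde I=I_T+O(e_b).
\]
Since $I_T\ge c$ and $e_b=o(1/b)$, it follows that $n\le w$ and
\begin{equation}\label{nbounds}
n(I_T-3e_b)\ge b+\log(k/2),\qquad n\le(1/I+o(1))\log k+O(b).
\end{equation}
An index that belongs to no change point costs $O(b^7)$ readings in expectation, by \eqref{beta}. By Markov's inequality all such indices cost at most $b^8N$ with probability $1-o(1)$. The other indices, and the computation of $\tilde I$, cost $O(kw)$.

\emph{The scan.} Condition on an outcome of track 0 with these properties. This fixes $n$ and the laws $q^{(j)}=q_{a_j^*+3}$, and $\|q^{(j)}-p_j\|\le\eta$ for $0\le j\le k$. For $1\le j\le k$ let $y_j$ be the first multiple of $s$ with $y_j\ge\tau_j$. The sample at $y_j$ lies in segment $j$, because $s+4w=\lambda$. Consider two events on track 1:
\begin{enumerate}
\item[(A)] for every $j$, each scan sample lying in segment $j$ would be pruned with reference $q^{(j)}$;
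\item[(B)] for every $j\ge1$, the sample at $y_j$ would not be pruned with reference $q^{(j-1)}$.
\end{enumerate}
By Lemma~\ref{prune}, (A) fails with probability $O(N\beta(w))=o(1)$. By the same lemma and \eqref{nbounds}, (B) fails with probability at most $2e^{-b}$.

Assume both events, and suppose that $a_j=a_j^*$ for some $j<k$. The scan resumes from $x_{a_j+3}\in[\tau_j,\tau_{j+1})$ and prunes all samples in segment $j$. It stops either at a sample that straddles $\tau_{j+1}$, of which there is at most one, or at $y_{j+1}$. In both cases $|y-\tau_{j+1}|<\lambda$. The three indices belonging to $\tau_{j+1}$ then satisfy $u\ge a_j+3$ and $x_u\ge y-2\lambda$. No index belonging to an earlier change satisfies the first of these conditions. Thus $a_{j+1}=a_{j+1}^*$, and finding it requires $O(1)$ of the laws $q_u$. By induction we reach $a_k^*$. All remaining samples are then pruned, so $\hat k=k$.

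There are at most $T/s+1=(1+o(1))N+1$ scan samples. Consider the samples lying within a segment, each compared with the reference of that segment. By Lemma~\ref{prune}(i) and Markov's inequality, their readings beyond the first $n$ number at most $b^8N$ in total, with probability $1-o(1)$. The remaining work of the scan costs $O(w)$ per change point. The second bound in \eqref{nbounds} completes the proof.
\end{proof}

\begin{thm}\label{upper}
Suppose that Assumptions \ref{space} and \ref{compact} hold, and that $b\to\infty$ satisfies \eqref{tune}. There are a constant $A$, depending only on $\cP$, and a sequence $\delta_T\to0$ with the following property. For every model satisfying the assumptions and every $x\ge0$, with probability at least $1-Ae^{-x}-\delta_T$,
\[
\hat k=k,\qquad \max_{j\le k}|\hat\tau_j-\tau_j|\le A(\log k+x),
\]
and
\begin{equation}\label{cost}
Q\le\Big(\frac1I+\delta_T\Big)N\log k+\Big(\frac1C+\delta_T\Big)k\log\lambda+Ab^8(N+k\log N).
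\end{equation}
The right side of \eqref{cost} is $o(T)$.
\end{thm}
\begin{proof}
By Lemma~\ref{num}, with probability $1-o(1)$ we have $\hat k=k$, and Steps 3 and 4 coincide with the runs of Lemma~\ref{loc}. Since $k\le N$, all the events $\Omega_j$ hold with probability $1-o(1)$. A union bound over $j$ gives the bound on the errors.

By Markov's inequality, $\sum_jQ_j\le bkv$ with probability $1-o(1)$. Lemmas \ref{round}--\ref{num} therefore give
\[
Q\le(1/I+o(1))N\log k+(1/C+o(1))k\log\lambda+O(b^8N+bkv).
\]
Here $bv=O(b^8\log N)+o(\log T)$ and $\log T=\log N+\log\lambda$, which yields \eqref{cost}. Its right side is $O(b^8N\log T)$, and this is $o(T)$ by \eqref{tune}.
\end{proof}

\section{The Limits of Pruning}\label{Sec:lower}
We now bound from below the number of observations read by an arbitrary procedure. We treat locating and counting separately, and then show that their costs add. The \emph{record} of a procedure consists of its randomization together with the indices and values it has read.

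\subsection{The Cost of Locating}
The first lemma adapts the strong converse for channels with feedback; see \citet{w78}.

\begin{lem}\label{lowloc}
Let $F\ne G$, let $\cI$ be a set of indices, and let $\Theta$ be finite. Suppose that under $\PP_\vartheta$, $\vartheta\in\Theta$, the observations are independent, each observation in $\cI$ has law $F$ or $G$, and the other laws do not depend on $\vartheta$. Let a procedure read $Q_\cI$ observations in $\cI$ and return $\hat\vartheta$. Then for $B\ge0$ and $y>0$,
\[
\frac1{\#\Theta}\sum_\vartheta\PP_\vartheta(\hat\vartheta=\vartheta,\ Q_\cI\le B)\le\frac{e^{B\Capa(F,G)+y}}{\#\Theta}+\frac{\sigma^2B}{y^2},
\]
where $\sigma^2<\infty$ depends only on $F$ and $G$.
\end{lem}
\begin{proof}
Halt the procedure without an answer if it is about to exceed $B$ readings in $\cI$. Let $\PP_*$ give all observations in $\cI$ the law $M_\theta$ of \eqref{equal}. The log likelihood ratio of the record, for $\PP_\vartheta$ against $\PP_*$, has one term for each reading in $\cI$. Each term is a value of $\log(dF/dM_\theta)$ or $\log(dG/dM_\theta)$.

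Under $\PP_\vartheta$ each term has conditional mean $\Capa(F,G)$. Its conditional variance is at most some $\sigma^2$, because both densities are bounded and $x\log^2x$ is bounded on bounded subsets of $(0,\infty)$. By Chebyshev's inequality for the stopped martingale, the log likelihood ratio exceeds $B\Capa(F,G)+y$ with probability at most $\sigma^2B/y^2$. Hence
\[
\PP_\vartheta(\hat\vartheta=\vartheta)\le e^{B\Capa(F,G)+y}\,\PP_*(\hat\vartheta=\vartheta)+\sigma^2B/y^2 .
\]
The events $\{\hat\vartheta=\vartheta\}$ are disjoint, so averaging over $\vartheta$ proves the lemma.
\end{proof}

\subsection{The Cost of Counting}
Next we hide short segments at random in a long one. If too little is read, the posterior law of their number remains spread out.

\begin{lem}\label{lownum}
Fix $F,G$ with $0<D(F\|G)=I<\infty$, and $0<\epsilon<1/2$. Let $K\to\infty$, $L\ge K$ and $\rho=K/(L\log K)$. Suppose that the series contains consecutive slots $0,\dots,L+1$ of length $\lambda$, and that the laws outside them are fixed. Slot $i$ has law $G$ if $H_i=1$ and law $F$ if $H_i=0$. Here $H_0=H_{L+1}=0$, and $H_1,\dots,H_L$ are independent Bernoulli$(\rho)$ variables. If $Q'$ is the number of readings in the slots, then
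\[
\PP\big(\hat k=k,\ Q'\le(1-2\epsilon)L(\log K)/I\big)\to0,
\]
uniformly over procedures and over the laws outside the slots.
\end{lem}
\begin{proof}
Given $H_i$, the observations in slot $i$ are iid. We may therefore take the successive readings in that slot to be the successive terms of an infinite iid sequence drawn in advance. Let $\Lambda_i(m)\in[0,\infty]$ be the likelihood ratio of $G$ to $F$ for its first $m$ terms, and let $m_i$ be the number of terms read. The likelihood of the record factors over slots. Given the record, the $H_i$ are thus independent, with odds $o_i=\rho\Lambda_i(m_i)/(1-\rho)$.

Put $m_*=(1-\epsilon)(\log K)/I$. Call slot $i\in\{1,\dots,L\}$ \emph{typical} if $H_{i-1}=H_i=H_{i+1}=0$ and
\[
K^{-1+\epsilon/2}\le\Lambda_i(m)\le(1-\rho)/\rho\qquad\text{for all }m\le m_* .
\]
Under $F$, $-\log\Lambda_i(m)$ is a random walk with integrable increments of mean $I$. By the strong law its maximum up to time $m_*$ is $(1-\epsilon+o_P(1))\log K$. Also $\Lambda_i$ is a nonnegative supermartingale under $F$, so it exceeds $(1-\rho)/\rho$ with probability at most $\rho/(1-\rho)$. Since $\rho\to0$, each slot is typical with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $\epsilon L/2$ slots are not typical.

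Suppose that this holds and that $Q'\le(1-2\epsilon)L(\log K)/I$. At most $(1-\epsilon)L$ slots have $m_i>m_*$. Hence at least $\epsilon L/4$ slots of one parity are typical and have $m_i\le m_*$. For these slots
\[
K^{\epsilon/2}/(L\log K)\le o_i\le1,
\]
and the posterior variance of $H_i$, which is $o_i/(1+o_i)^2$, is at least $o_i/4$.

For each parity $\iota$, let $\mathcal G_\iota$ be generated by the record and the $H_i$ of the other parity. Let $V_\iota$ be the sum of the posterior variances of those $H_i$ of parity $\iota$ for which $H_{i-1}=H_{i+1}=0$. This sum is $\mathcal G_\iota$-measurable. On the event just considered,
\[
\max_\iota V_\iota\ge V_*:=\frac{\epsilon K^{\epsilon/2}}{16\log K}\to\infty .
\]

Up to an additive constant, $k=\sum_{i=0}^L|H_{i+1}-H_i|$. Given $\mathcal G_\iota$, this is a constant plus a sum of independent terms, one for each $i$ of parity $\iota$. The term equals $2H_i$ when $H_{i-1}=H_{i+1}=0$. A sum of independent Bernoulli variables with total variance $V$ has characteristic function bounded in modulus by $e^{-V(1-\cos t)}\le e^{-2Vt^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion its atoms are at most $V^{-1/2}$, and adding independent terms cannot increase the largest atom. Since $\hat k$ is $\mathcal G_\iota$-measurable, $\PP(\hat k=k,\ V_\iota\ge V_*)\le V_*^{-1/2}$. Summing over the two parities proves the lemma.
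\end{proof}

\subsection{Exact Thresholds}
We call $B_T$ the \emph{threshold} for a task over a class of models if both of the following hold for every $\delta\in(0,1)$.
\begin{itemize}
\item The search of Section~\ref{Sec:prune} performs the task with $Q\le(1+\delta)B_T$, with probability tending to one uniformly over the class. The resolution $r$ is chosen without reference to the laws.
\item For any sequence of procedures, which may depend on the class, the infimum over the class of the probability of performing the task with $Q\le(1-\delta)B_T$ tends to zero.
\end{itemize}

Call $\cP$ \emph{linked} if it is closed under exchanging the members of a pair, and any two laws that occur in it are joined by a finite chain of pairs in $\cP$. An example is the set of all pairs of distinct members of a finite collection. This condition lets the pairs that attain $I$ and $C$ occur in the same series.

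\begin{thm}\label{sharp}
Let $\lambda/\log T\to\infty$, and let $K=K(T)\ge1$ satisfy $2K+1\le N$. Let $h=h(T)$ be integers with $h/\log(K+1)\to\infty$ and $\log h=o(\log T)$. In (a) and (b), let $\cP$ be linked with $I<\infty$, and consider all models with $k\le K$ that satisfy Assumptions \ref{space} and \ref{compact}.
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $K=o(N)$, the threshold for obtaining $\hat k=k$ is $N(\log K)/I$. The threshold for the event in \eqref{old} is the same. Both are attained by Steps 1 and 2 alone.
\item[(b)] Suppose that
\begin{equation}\label{regime}
N+K\log N=o(N\log K+K\log\lambda).
\end{equation}
Then the threshold for obtaining $\hat k=k$ and $\max_j|\hat\tau_j-\tau_j|\le h$ is
\[
Q^*=\frac{N\log K}{I}+\frac{K\log\lambda}{C}.
\]
\item[(c)] Fix $k=K$ and laws $F_0,\dots,F_k$ with $F_{j-1}\ne F_j$, and let $N$ be bounded. Over all locations with spacing at least $\lambda$, the threshold for the task in (b) is $\sum_{j=1}^k\log T/\Capa(F_{j-1},F_j)$.
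\end{enumerate}
\end{thm}

Condition \eqref{regime} holds in the setting of (a), because $K\log N\le K\log K+N$. It also holds when $N=O(K)$ and $N=T^{o(1)}$.

\begin{proof}
\emph{Upper bounds.} In all three parts \eqref{regime} holds. Put $W=N\log K+K\log\lambda$, and let $r$ grow so slowly that $b^8(N+K\log N)=o(W)$. This choice depends only on the sequences $\lambda$ and $K$. Part (b) then follows from Theorem~\ref{upper}. Part (a) follows from Lemma~\ref{num} with $\hat\tau_j=x_{a_j}$, whose error is less than $\lambda=o(T)$. For (c), apply Lemma~\ref{round} to each pair separately, and keep the individual values of $\nu$ from Lemma~\ref{loc} in the proof of Theorem~\ref{upper}.

\emph{A prior on models.} Let $R=\lceil\lambda/(2h+1)\rceil$. For an integer $K_1\le K$, draw $\tau_1,\dots,\tau_{K_1}$ independently, with $\tau_j$ uniform on
\[
\{(2j-1)\lambda+(2h+1)i:\ 0\le i<R\}\subset[(2j-1)\lambda,\,2j\lambda).
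\]
These points cut $\cI=(0,(2K_1+1)\lambda]$ into segments of length at least $\lambda$. An estimate within $h$ of $\tau_j$ determines $\tau_j$ exactly. In (a) and (b), let the laws on $\cI$ alternate between the members of a pair that attains $C$.

When $K\to\infty$ and $K=o(N)$, we take $K_1=\lfloor(1-\epsilon)K\rfloor$ for a small $\epsilon>0$, and complete the series as follows. Let $(F,G)$ attain $I$. After $\cI$, a bounded number of segments of length $\lambda$ lead to $F$ through pairs in $\cP$. Then come the slots of Lemma~\ref{lownum}, as many as fit, with the $H_i$ independent of the $\tau_j$. Any remaining observations have law $F$. Thus $L=(1-o(1))N$. The number of changes is at most $K_1+O(1)+2\sum_iH_i$, and $\EE\sum_iH_i=K/\log K$. The random model therefore lies in the class with probability $1-o(1)$. It suffices to show that the success probability, averaged over the prior, tends to zero.

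\emph{Lower bound in (a).} Apply Lemma~\ref{lownum} conditionally on $\tau_1,\dots,\tau_{K_1}$, with $2\epsilon<\delta$.

\emph{Lower bound in (b).} We have $W\to\infty$ and $Q^*\asymp W$. By \eqref{regime}, $K\log T=O(W)$, so
\[
K_1\log R\ge K_1\log\lambda-K\log(2h+1)=K_1\log\lambda-o(W).
\]
Let $B_1=(K_1\log R-\epsilon W)/C$. Apply Lemma~\ref{lowloc} with $y=\epsilon W/2$, conditionally on the laws outside $\cI$. It shows that success with $Q_\cI\le B_1$ has probability at most $e^{-\epsilon W/2}+O(1/(\epsilon^2W))\to0$. If $B_1<0$, that event is empty.

By passing to subsequences we may assume that $N(\log K)/W$ converges. If the limit is zero, take $K_1=K$ and extend the last segment to $T$. For small $\epsilon$ we eventually have $B_1\ge(1-\delta)Q^*$, as required.

If the limit is positive, then \eqref{regime} gives $N=o(N\log K)$ and $K\log N=o(N\log K)$. Hence $K\to\infty$ and $K=o(N)$, and we use the completed prior. Let $B_2=(1-2\epsilon)L(\log K)/I$. For small $\epsilon$ we eventually have $B_1+B_2\ge(1-\delta)Q^*$. The slots are disjoint from $\cI$, so $Q\le(1-\delta)Q^*$ forces $Q_\cI\le B_1$ or $Q'\le B_2$. Success together with the first event has vanishing probability, as shown above. The same is true of the second by Lemma~\ref{lownum}.

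\emph{Lower bound in (c).} Take $K_1=k$ with the given laws, and extend the last segment to $T$. Let $\cI_j=((2j-1)\lambda,2j\lambda]$ and $B^{(j)}=(1-\delta)\log T/\Capa(F_{j-1},F_j)$. If $Q\le\sum_jB^{(j)}$, then $Q_{\cI_j}\le B^{(j)}$ for some $j$. Given the other locations, only the laws in $\cI_j$ depend on $\tau_j$. Since $\log R=(1-o(1))\log T$, Lemma~\ref{lowloc} with $y=(\delta/2)\log T$ shows that success with $Q_{\cI_j}\le B^{(j)}$ has probability $o(1)$. A union bound over the $k$ values of $j$ finishes the proof.
\end{proof}

For example, let the laws be two unit-variance normals whose means differ by $\Delta$, and take $\lambda\sim T^{3/4}$ and $K\sim T^{1/8}$. Then $I=\Delta^2/2$, and the threshold in (a) and (b) is $T^{1/4}(\log T)/(4\Delta^2)$.

\section{Relation to Energy Statistics}\label{Sec:energy}
The e-cp3o procedure of \citet{jm15} measures a change by the energy distance $\mathcal E_\alpha$, where $0<\alpha<2$. For laws with finite $\alpha$th moments and characteristic functions $\phi_F,\phi_G$, \citet{sr05} show that
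\[
\mathcal E_\alpha(F,G)=c_{d,\alpha}\int_{\mathbb R^d}|\phi_F(t)-\phi_G(t)|^2\,|t|^{-d-\alpha}\,dt
\]
with $c_{d,\alpha}>0$. Theorem~\ref{upper} covers this setting when the moments and the sizes of the changes are controlled uniformly.

\begin{prop}
For $m,\epsilon>0$, the set of pairs $(F,G)$ whose $\alpha$th absolute moments are at most $m$ and which satisfy $\mathcal E_\alpha(F,G)\ge\epsilon$ is a weakly compact set of pairs of distinct laws.
\end{prop}
\begin{proof}
The laws with $\alpha$th moment at most $m$ form a tight and weakly closed set, which is therefore compact. On this set, $|\phi_F(t)-\phi_G(t)|^2$ is at most a constant multiple of $\min\{1,|t|^{2(\alpha\wedge1)}\}$. This bound is integrable against $|t|^{-d-\alpha}$, because $0<\alpha<2(\alpha\wedge1)$. By dominated convergence $\mathcal E_\alpha$ is weakly continuous there. The condition $\mathcal E_\alpha\ge\epsilon$ thus defines a closed set, and it excludes $F=G$.
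\end{proof}

A change of estimator is needed to obtain consistency on such classes. The e-cp3o objective gives adjacent segments of lengths $m$ and $n$ the weight $mn/(m+n)^2$, which favors equal lengths. Take $\alpha=1$ and point masses at $0$, $1$ and $3/2$, with changes at $T/8$ and $3T/4$. With the complete energy statistic, the limiting objective is continuous at the true fractions, where its value is $5/18+10/49<1/2$. At $(T/8,T/4)$ its value is at least $1/2$. The maximizer is therefore inconsistent even when $k=2$ is given. This example is outside Assumption~1 of \citet{jm15}, which requires a limit that does not depend on $m/n$.

\section{Conclusion}\label{Sec:end}
The number of distributional changes can be recovered, and all of them located with error $O_P(\log(k+1))$, from a vanishing fraction of a series. The fraction that must be read is determined by two information quantities. Ruling out overlooked segments costs $(\log k)/I$ observations for each stretch of length $\lambda$, and locating a change costs $(\log\lambda)/C$. To first order, not knowing the distributions adds nothing to either cost.

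Our results are asymptotic, and the powers of $b$ were chosen for ease of proof. Theorem~\ref{upper} holds for every $k$, but we have not determined the exact cost when \eqref{regime} fails. This happens, for instance, when $K$ is of the same order as $N$ and both grow like a power of $T$. Changes whose size shrinks with $T$ and dependent observations are also not covered.

\end{document}
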